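\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{Degree Thresholds for Recovering Two Meta-Communities\\ in the Nested Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nested Block Model (NBM) of Noroozi and Pensky combines communities into meta-communities. Their clustering procedure looks for the meta-communities first, since these are fewer and larger. This paper shows that, in the worst case, the difficulty of that step is governed by the number of communities. We consider networks with $n$ nodes, two meta-communities and at most $K$ communities, where $K$ is large and $K\le n^{1/2-\nu}$ for a fixed $\nu>0$. All connection probabilities are of order $d/n$, and both partitions are identifiable with a small constant margin. If $d$ is below a small multiple of $\ln K$, no estimator of the meta-communities is uniformly much better than a random guess. If $d$ is below a small multiple of $K$, the same is true, on average over an explicit prior, for polynomial estimators of degree up to $n^{\nu/9}$. Both orders are attained: accurate recovery is possible when $d$ is a large multiple of $\ln K$, and is possible in polynomial time when $d$ is a large multiple of $K$. In contrast, a large constant $d$ suffices to compute a bounded list of partitions, one of which is accurate.

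\vspace{2mm}
\noindent{\bf AMS Subject Classification}: Primary: 62H30, 62C20. Secondary: 05C80, 68Q17.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a simple undirected graph whose entries $A_{i,j}$, $i<j$, are independent Bernoulli variables with means $P_{i,j}$. Block models describe the matrix $P$ through a partition of the nodes into $K$ communities. In the Stochastic Block Model (SBM), $P$ is constant on each block. The Degree Corrected Block Model (DCBM) of \citet{KN} gives every node one weight, and the Popularity Adjusted Block Model (PABM) of \citet{SC} gives every node one weight per community.

\citet{NP} joined these models in the Nested Block Model (NBM). There, the communities are combined into $L$ {\it meta-communities}, and a node has one weight per meta-community. The values $L=1$ and $L=K$ give the DCBM and the PABM. For clustering, they propose to find the meta-communities first and then to split each of them. They prefer this order because the meta-communities are fewer and larger than the communities (their Remark~3). The first step is supported by simulations and is left without a guarantee.

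What guarantee could one hope for? Suppose that $L=2$ and that the two meta-communities are well separated. Two well separated communities in an SBM can be recovered with any fixed accuracy once the average degree is a large constant (see, e.g., \citealp{LLV}). One might expect the same here, whatever the value of $K$. Work on the hierarchical SBM points in this direction, since its upper levels can be recovered under weaker conditions than its lower ones (see \citealp{Li}, and \citealp{DKGT}; see also \citealp{PS}). In those models, however, the large groups differ in edge density, while meta-communities are defined only through the patterns of node weights inside the communities. Clustering by such patterns has been studied in the PABM by \citet{NRP}, \citet{BTS} and \citet{DLGT}, and the last of these papers finds the optimal error exponent. In the PABM the two levels coincide, so the question does not arise. We are not aware of earlier thresholds for recovering meta-communities when $L<K$.

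The objective of this paper is to find these thresholds for $L=2$. Let the connection probabilities be of order $d/n$, let $K\le n^{1/2-\nu}$ be large, and impose the separation conditions A0--A3 of Section~\ref{sec:model} with a sufficiently small constant margin. We prove the following.
\begin{itemize}
\item Recovery of the two meta-communities with a small fixed error, uniformly over the model, requires $d\gtrsim\ln K$, and this order is sufficient.
\item Polynomials of degree up to $n^{\nu/9}$ require $d\gtrsim K$ under an explicit prior. This order is sufficient for a polynomial time algorithm.
\item A list of bounded length that contains an accurate partition can be computed in polynomial time as soon as $d$ is a large constant.
\end{itemize}
The first order is also the one at which the whole probability matrix of an SBM with $K$ communities becomes estimable \citep{KTV}. The gap between $\ln K$ and $K$ parallels the one that \citet{LG} found for that estimation problem. Thus, in the worst case, a single split of the nodes into two halves costs as much as learning the fine structure of the network.

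The lower bounds rest on a new example. It contains several equally visible splits of the nodes. Only one of them consists of meta-communities, and the information about which one is hidden in the communities. For the analysis we use the low degree framework of \citet{HS} and \citet{SW}, the recursion of \citet{RSWY} for comparing two planted models, and a second moment argument in the spirit of \citet{BMNN}.

\section{The Nested Block Model with two meta-communities}
\label{sec:model}

Let $z_i$ be the community of node $i$ and let $n_k$ be the size of community $k$. Label the meta-communities by $\pm1$, let $c(k)$ be the label of community $k$, and put $g_i=c(z_i)$. Under the NBM,
\begin{equation}\label{eq:NBM}
P_{i,j}=B_{z_i,z_j}\,H_{i,g_j}\,H_{j,g_i},\qquad i,j=1,\ldots,n.
\end{equation}
The nonnegative vectors $h^{(k,l)}=(H_{i,l}:z_i=k)$, $l=\pm1$, are scaled to have sum $n_k$, so that the symmetric matrix $B$ consists of the block averages of $P$. The diagonal of $P$ is defined by \eqref{eq:NBM}, while $A_{i,i}=0$. The target is the vector $g\in\{\pm1\}^n$, and the loss is the proportion of misclassified nodes,
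\[
\Err(\hat g,g)=\tfrac12\left(1-n^{-1}|\langle\hat g,g\rangle|\right)\in[0,1/2].
\]

For $y\in\RR^n$, write $\|y\|_n=n^{-1/2}\|y\|_2$. For two nodes $i$ and $i'$, define the vector of ratios
\[
R^{(i,i')}=\left(P_{i,j}/P_{i',j}\right)_{j=1}^n .
\]
If $z_i=z_{i'}$, then \eqref{eq:NBM} gives $R^{(i,i')}\in\spn(1_n,g)$. For $\rho\in(0,1]$ and $\kappa\in(0,1)$, consider the following assumptions.

\medskip\noindent
{\bf A0.}\ \ One has $\kappa\rho\le P_{i,j}\le\rho$ for all $i,j$, and each meta-community has at least $\kappa n$ nodes.

\medskip\noindent
{\bf A1.}\ \ The smallest singular value of $B$ satisfies $\lambda_{\min}(B)\ge\kappa\rho$.

\medskip\noindent
{\bf A2.}\ \ For every $k$, the cosine of the angle between $h^{(k,1)}$ and $h^{(k,-1)}$ is at most $1-\kappa$.

\medskip\noindent
{\bf A3.}\ \ If $z_i\ne z_{i'}$, then $\|R^{(i,i')}-y\|_n\ge\kappa$ for every $y\in\RR^n$ with at most two distinct entries.

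\medskip
Denote by $\calN(K,\rho,\kappa)$ the set of pairs $(P,g)$ given by \eqref{eq:NBM} with at most $K$ communities for which A0--A3 hold. Throughout, $d=n\rho$. By A0, all expected degrees are of order $d$.

Assumptions A1 and A2 are quantitative versions of the assumptions with the same names in \citet{NP}, with A1 scaled by the density. Assumption A3 adapts the detectability condition of \citet{SC}, which asks that such ratios take at least $K+1$ values in the PABM. Both partitions are identifiable in $\calN(K,\rho,\kappa)$. Indeed, two nodes share a community if and only if $R^{(i,i')}$ has at most two distinct entries. By A2, some of these vectors have exactly two, and their level sets are the meta-communities. Remark~\ref{rem:A3} shows that A3 cannot simply be dropped.

\section{Lower bounds for recovery of meta-communities}
\label{sec:lower}

The first statement applies to all estimators.

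\begin{theorem}\label{th:stat}
For any $\delta,\nu\in(0,1/2)$ there exist positive constants $\kappa$, $c_0$ and $K_0$ such that, if $K_0\le K\le n^{1/2-\nu}$ and $d\le c_0\ln K$, then
\[
\inf_{\hat g}\ \sup_{(P,g)\in\calN(K,\rho,\kappa)}\EE\,\Err(\hat g,g)\ \ge\ \frac12-\delta .
\]
\end{theorem}

The second statement concerns polynomial estimators. Since $g$ is defined up to a sign, the quantity to be estimated is $g_1g_2$, which tells whether nodes 1 and 2 lie in the same meta-community. The zero estimator has mean squared error one.

\begin{theorem}\label{th:comp}
For any $\delta,\nu\in(0,1/2)$ there exist positive constants $\kappa$, $c_0$ and $K_0$ with the following property. If $K_0\le K\le n^{1/2-\nu}$ and $d\le c_0K$, then there is a prior on $(P,g)$ under which $g$ is uniform on $\{\pm1\}^n$, the set $\calN(K,\rho,\kappa)$ has probability at least $1-1/n$, and
\[
\EE\,\big(f(A)-g_1g_2\big)^2\ \ge\ 1-\delta
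\]
for every polynomial $f$ in the entries of $A$ of degree at most $n^{\nu/9}$.
\end{theorem}

The margin $\kappa$ does not depend on $n$, $K$ or $d$, and both theorems remain true for all smaller margins. They are proved with the same prior, which is described next.

\section{A network with decoy meta-communities}
\label{sec:example}

The idea is as follows. Every node carries $N$ signs, which enter $P$ through a factor of bounded rank. Taken alone, this factor is an NBM in $N$ different ways, one for each sign. A second factor, which depends only on the communities, destroys all of these representations but one. It involves a sign only as the product of $m$ hidden signs. Any $m-1$ of those are independent of their product, which makes it difficult to see which representation has survived.

Fix an even $N\ge2$, an odd $m\ge3$ and an integer $r\ge2$, and put $q=4^r$. For Theorems~\ref{th:stat} and~\ref{th:comp} we take
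\begin{equation}\label{eq:Nm}
N\ge4/\delta^2,\qquad m\ge2+2/\nu,\qquad K=2^{Nm-1}q .
\end{equation}
The last equality involves no loss of generality. One can round $K$ down to a number of this form, which shrinks $\calN(K,\rho,\kappa)$ and changes $K$ by a factor of less than four.

\medskip\noindent
{\bf The visible factor.}\ \ Split $\{1,\ldots,N\}$ into pairs $\{b,\bar b\}$. For $x,x'\in\{\pm1\}^N$, define
\begin{equation}\label{eq:p}
p(x,x')=\frac{\rho}{2}\Big(\frac23\Big)^{2N}\prod_{\{b,\bar b\}}
\Big(1+\frac{x_bx_{\bar b}}2\Big)\Big(1+\frac{x'_bx'_{\bar b}}2\Big)
\Big(1+\frac{x_bx'_{\bar b}}2\Big)\Big(1+\frac{x'_bx_{\bar b}}2\Big).
\end{equation}
This function is symmetric, and $9^{-N}\rho/2\le p\le\rho/2$.

\medskip\noindent
{\bf The hidden factor.}\ \ Let $G=\{\pm1\}^2$ and $\Gamma=G^r\times\{\pm1\}^{N\times m}$. These are groups under entrywise multiplication, with the identity denoted by $1$. For $y=(u,s)\in\Gamma$, let $\pi_b(y)$ be the product of the entries in row $b$ of $s$, and put $\pi=(\pi_1,\ldots,\pi_N)$. Let $\Gamma_0$ be the subgroup on which all $\pi_b$ equal one, so that $|\Gamma_0|=2^{N(m-1)}q$. The characters of $\Gamma$ that are trivial on $\Gamma_0$ form the group $\Lambda$ of size $2^N$ generated by $\pi_1,\ldots,\pi_N$. For a function $F$ and a character $t$ of $\Gamma$, write $\widehat F(t)=|\Gamma|^{-1}\sum_yF(y)t(y)$.

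Let $\phi(u)=(-1)^{\#\{j:\,u_j\ne1\}}$ for $u\in G^r$, let $\ell(s)$ be the average of the entries of $s$, and set
\[
W(u,s)=\tfrac14\,\phi(u)\,\ell(s).
\]
For $r=1$, all Fourier coefficients of $\phi$ on $G^r$ equal $\pm1/2$. Hence, in general, they equal $\pm q^{-1/2}$, that is, $\phi$ is a bent function \citep{Rot}. Therefore $|\widehat W(t)|=(4Nm\sqrt q)^{-1}$ if $t$ involves exactly one entry of $s$, and $\widehat W(t)=0$ otherwise. Since $m\ge3$, the support of $\widehat W$ misses $\Lambda$ and meets every coset of $\Lambda$ at most once.

In order to meet Assumption A1, we add a small correction. Let $T$ be the automorphism of $\Gamma$ that cyclically permutes the three non-identity elements in each copy of $G$ and cyclically shifts each row of $s$. It preserves $W$ and $\pi$, and $T^{3m}$ is the identity. A character of $\Gamma_0$ is given by a character of $G^r$ and, for every row, a subset of $\{1,\ldots,m\}$ defined up to complement. Since $m$ is odd, $T$ fixes only the trivial character of $\Gamma_0$. Hence we can assign to the nontrivial characters $\tau$ of $\Gamma_0$ numbers $v_\tau\in\{1,-1,-2\}$ that sum to zero over every orbit of $T$. To do so, use pairs $(1,-1)$ and, in an orbit of odd size, one triple $(1,1,-2)$. For a constant $\gamma\in(0,1/8]$, put
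\[
V(y)=\frac{\gamma}{|\Gamma_0|}\sum_{\tau\ne1}v_\tau\,\tau(y)\ \ \text{if } y\in\Gamma_0,
\qquad V(y)=0\ \ \text{otherwise},\qquad w=W+V .
\]
If the restriction of $t$ to $\Gamma_0$ is $\tau\neq1$, then $\widehat V(t)=\gamma v_\tau/|\Gamma|$. Consequently,
\begin{equation}\label{eq:wprop}
|w|\le\frac12,\qquad |\widehat W|\le q^{-1/2},\qquad |\widehat V|\le q^{-1},\qquad
\widehat W=\widehat V=0\ \text{on }\Lambda,\qquad \sum_{j=1}^{3m}V\circ T^j=0 .
\end{equation}

\medskip\noindent
{\bf The prior.}\ \ Draw $a$ uniformly from $\{1,\ldots,N\}$. The communities are indexed by the $K$ elements of $\Gamma_a=\{y\in\Gamma:\pi_{\bar a}(y)=1\}$. Draw $(z_i,\sigma_i)$, $i=1,\ldots,n$, independently and uniformly from $\Gamma_a\times\{\pm1\}$, and set
\begin{equation}\label{eq:prior}
x_{i,\bar a}=\sigma_i,\qquad x_{i,b}=\pi_b(z_i)\ \ (b\ne\bar a),\qquad
P_{i,j}=p(x_i,x_j)\,\big(1+w(z_iz_j)\big),\qquad g_i=x_{i,a}.
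\end{equation}
The signs $\sigma_i$ enter $P_{i,j}$ only through the pair $\{a,\bar a\}$ in \eqref{eq:p}. Thus $P$ has the form \eqref{eq:NBM} with $c=\pi_a$ and, up to the scaling of the vectors $h^{(k,l)}$,
\begin{equation}\label{eq:H}
H_{i,l}=(1+\sigma_ig_i/2)(1+\sigma_il/2).
\end{equation}

Let $X=(x_{i,b})\in\{\pm1\}^{n\times N}$, and let $\PP_a$ and $\EE_a$ denote probability and expectation given $a$. Under every $\PP_a$, the matrix $X$ is uniformly distributed. Given $X$, the labels $z_i$ are independent, and each is uniform on a coset of $\Gamma_0$. Only the choice of these cosets depends on $a$. Our lower bounds hold even when $X$ is revealed to the estimator.

\begin{lemma}\label{lem:member}
Let $\nu\in(0,1/2)$ and $K=2^{Nm-1}q$. There exist $\gamma,\kappa>0$, depending only on $N$ and $m$, and $K_0=K_0(N,m,\nu)$ such that the following holds for $K_0\le K\le n^{1/2-\nu}$. With probability at least $1-1/n$, the pair $(P,g)$ in \eqref{eq:prior} belongs to $\calN(K,\rho,\kappa)$, and all community sizes lie between $n/(2K)$ and $2n/K$.
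\end{lemma}

\begin{remark}\label{rem:A3}{\bf The role of Assumption A3.}\
Omit the hidden factor, so that $P_{i,j}=p(x_i,x_j)$, and let every $x\in\{\pm1\}^N$ occur equally often. For each $a$, this matrix is an NBM with $g_i=x_{i,a}$ and with $2^{N-1}$ communities defined by $(x_{i,b})_{b\ne\bar a}$. Its matrix $B$ is the nonsingular matrix $\rho\Psi$ of Section~\ref{sec:prooflem}, which is positive definite for $N=2$, and A2 holds by \eqref{eq:H}. The $N$ vectors $g$ are pairwise orthogonal. Hence A0--A2 do not identify the meta-communities, and the uniqueness assertion in Lemma~1 of \citet{NP} needs an additional condition.
\end{remark}

\section{Implementation of clustering}
\label{sec:upper}

The lower bounds are matched by a procedure with two steps. Algorithm~\ref{alg:list} builds a list of candidates by enumerating a leading eigenspace, a device known from the study of graph partitioning (see, e.g., \citealp{ABS}). Algorithm~\ref{alg:select} selects a candidate with the help of an estimator $\hat P$ of $P$. Only the accuracy of $\hat P$ depends on $K$. Below, $A'$ is the adjacency matrix obtained by deleting all edges at the nodes of degree greater than $2d$.

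\begin{algorithm}[t]
\caption{\ The list of candidates}\label{alg:list}
\begin{flushleft}
{\bf Input:} Matrix $A'$, integer $k_0$\\
{\bf Output:} A list of vectors in $\{\pm1\}^n$\\
{\bf Steps:}\\
{\bf 1:} Find the span $U$ of the eigenvectors of $A'$ for the $k_0$ eigenvalues of largest modulus\\
{\bf 2:} Using a cubic grid, form a $k_0^{-1/2}$-net of $\{y\in U:\|y\|_n\le2\}$ in the norm $\|\cdot\|_n$\\
{\bf 3:} List the sign vectors of the points of the net
\end{flushleft}
\end{algorithm}

\begin{algorithm}[t]
\caption{\ Selection of the meta-communities}\label{alg:select}
\begin{flushleft}
{\bf Input:} A list of candidates, matrix $\hat P\in[\kappa\rho,\rho]^{n\times n}$, thresholds $\alpha,\eta$\\
{\bf Output:} Vector $\hat g$\\
{\bf Steps:}\\
{\bf 1:} For $i<i'$, compute $\hat R^{(i,i')}=(\hat P_{i,j}/\hat P_{i',j})_{j=1}^n$\\
{\bf 2:} Say that $\{i,i'\}$ {\it supports} a candidate $g'$ if, in the norm $\|\cdot\|_n$, the vector $\hat R^{(i,i')}$ is within $\eta$ of $\spn(1_n,g')$ and at distance at least $\alpha$ from $\spn(1_n)$\\
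{\bf 3:} For each candidate, greedily build a maximal family of disjoint supporting pairs\\
{\bf 4:} Return a candidate with the largest family
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{th:upper}
For any $\kappa,\delta\in(0,1)$ there is a constant $C_0$ such that the following statements hold for $2\le K\le\sqrt n$, uniformly over $(P,g)\in\calN(K,\rho,\kappa)$. The procedures may use $K$, $\rho$, $\kappa$ and $\delta$, and running times refer to fixed $\kappa$ and $\delta$.
\begin{itemize}
\item[(a)] If $d\ge C_0$, a polynomial time algorithm returns at most $C_0$ vectors such that, with probability at least $1-\delta$, one of them has error at most $\delta$.
\item[(b)] If $d\ge C_0\ln K$, there is an estimator with $\EE\,\Err(\hat g,g)\le\delta$.
\item[(c)] If $d\ge C_0K$, such an estimator can be computed in polynomial time.
\end{itemize}
\end{theorem}

\begin{remark}{\bf The margin must depend on $\delta$.}\
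By part (a), for fixed $\kappa$ and large constant $d$, a random element of the list has expected error below $1/2$ by an amount that does not depend on $K$. Hence one cannot choose $\kappa$ in Theorem~\ref{th:stat} independently of $\delta$. Part (a) also shows that, in this class, the whole difficulty lies in choosing among boundedly many candidates.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Under A0--A3, having only two meta-communities does not free their recovery from a dependence on $K$. For a small constant margin and large $K\le n^{1/2-\nu}$, any uniform guarantee for the first step of the procedure of \citet{NP} must assume a degree of order at least $\ln K$. Theorem~\ref{th:comp} indicates that efficient methods need a degree of order $K$. That theorem is a statement about polynomials. As usual, it is evidence, and not a proof, that all polynomial time algorithms fail.

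The example is a worst case one, and it does not contradict the good performance reported by \citet{NP} in simulations with $K=6$. Its matrix $B$ satisfies A1 but is not assortative, and we do not know the thresholds under assortativity. We have not tried to optimize the constants. The case $K>\sqrt n$ is also left open; the computational threshold of the SBM is known to behave differently there \citep{CMSW}.

\section{Proofs}
\label{sec:proofs}

In the proofs that concern the example, $C\ge1$ denotes a constant that depends only on $N$ and $m$ and may change from line to line. Since $n\ge K^2$, taking $K_0$ large makes $n$, $K$ and $q$ large.

A {\it graph} $\beta$ is a set of pairs $\{i,j\}\subset\{1,\ldots,n\}$, and its vertices are the nodes covered by these pairs. Write $e=e(\beta)$ for the number of edges and $\mu=\mu(\beta)$ for the dimension of the cycle space. For a connected graph, $\omega=\mu-1$ is the number of edges minus the number of vertices. Put $p_{i,j}=p(x_i,x_j)$ and $w_{i,j}=w(z_iz_j)$. For any array $Y$, write $Y^\beta=\prod_{\{i,j\}\in\beta}Y_{i,j}$. Finally, define
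\[
M_a(\beta)=\EE_a\big[w^\beta\,\big|\,X\big].
\]
The function $M_a$ is multiplicative over connected components. Lemmas~\ref{lem:moment}--\ref{lem:select} are stated and proved in Section~\ref{sec:suppl}.

\subsection{Proof of Theorem~\ref{th:stat}.}

Let $\PP_0$ be the law of $(X,A)$ when $X$ is uniform and $P_{i,j}=p_{i,j}$. We first show that the law of $(X,A)$ under $\PP_a$ is close to $\PP_0$. Given $X$, let $z'$ be an independent copy of $z$, and put $w'_{i,j}=w(z'_iz'_j)$. For $\lambda>0$, define
\[
Z(\lambda)=\EE_a\prod_{i<j}\big(1+\lambda w_{i,j}w'_{i,j}\big)=\sum_\beta\lambda^{e(\beta)}\,\EE\,M_a(\beta)^2 .
\]
Since $p_{i,j}/(1-p_{i,j})\le\rho$, expanding the product gives
\[
1+\chi^2(\PP_a,\PP_0)=\EE_a\prod_{i<j}\Big(1+\frac{p_{i,j}}{1-p_{i,j}}\,w_{i,j}w'_{i,j}\Big)\le Z(\rho).
\]
With $D=n^{1-\nu}$, it follows that
\begin{equation}\label{eq:split}
1+\chi^2(\PP_a,\PP_0)\le\sum_{e(\beta)\le D}\rho^{e(\beta)}\,\EE\,M_a(\beta)^2+2^{-D}Z(2\rho).
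\end{equation}

{\it The first term.} Put $q_0=q^{\nu/2}\le n^{\nu/4}$. Lemma~\ref{lem:moment}(ii) and the bound $|M_a|\le1$ imply $|M_a(\beta)|\le C^eq_0^{\mu-e/2}$, whatever the sign of the exponent. By Lemma~\ref{lem:moment}(i), a connected graph contributes only if $e\ge3$ and $\omega\ge0$. By Lemma~\ref{lem:count}, for every $X$, the connected graphs contribute at most
\[
q_0^2\sum_{e\ge3}\Big(\frac{Cd}{q_0}\Big)^e\sum_{\omega\ge0}\Big(\frac{q_0^2D}{n}\Big)^\omega\le\frac{Cd^3}{q_0}.
\]
Here we used $q_0^2D/n\le n^{-\nu/2}$, $d\le\ln K$ and $K\ge K_0$. By multiplicativity, the first term in \eqref{eq:split} is at most $\exp(Cd^3/q_0)$.

{\it The second term.} The pairs $(z_i,z'_i)$ are independent and uniform on the group
\[
\Omega=\{(y,y')\in\Gamma_a^2:\ yy'\in\Gamma_0\},
\]
which has at most $K^2$ elements and has index $2^{N+1}$ in $\Gamma^2$. Norms, inner products and convolutions on $\Omega$ are taken with respect to the uniform probability measure. Let $F(y,y')=w(y)w(y')$, so that $|F|\le1/4$. By \eqref{eq:wprop}, $w$ has mean zero on every coset of $\Gamma_0$, and so $F$ has mean zero on $\Omega$. Each Fourier coefficient of $F$ on $\Omega$ is a sum of $2^{N+1}$ products $\widehat w(t)\widehat w(t')$, and so has modulus at most $C/q$.

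Let $f$ be a probability density on $\Omega$, and let $\KL(f)$ be the mean of $f\ln f-f+1$. Write $f-1=f_1+f_2$, where $f_1=(f-1)I(f\le\sqrt q)$. The function $x\ln x-x+1$ is at least $(x-1)^2/(2\sqrt q)$ for $0\le x\le\sqrt q$. If $\ln q\ge4$, it is at least $(x\ln q)/4$ for $x>\sqrt q$. Thus
\[
\|f_1\|_2^2\le2\sqrt q\,\KL(f),\qquad \|f_2\|_1\le4\,\KL(f)/\ln q,\qquad \|f_1\|_1+\|f_2\|_1\le2 .
\]
Since $F$ has mean zero, these bounds give
\begin{equation}\label{eq:entropy}
\langle f,F*f\rangle=\langle f_1,F*f_1\rangle+\langle f_2,F*(2f_1+f_2)\rangle
\le\frac Cq\|f_1\|_2^2+\|f_2\|_1\le\frac{C\,\KL(f)}{\ln q}.
\end{equation}

Now let $f$ be the density of the empirical distribution of the pairs $(z_i,z_i')$. It has at most $(n+1)^{K^2}$ possible values, and each value $f$ has probability at most $\exp(-n\KL(f))$. Because $w_{i,i}w'_{i,i}=w(1)^2\ge0$, inequality \eqref{eq:entropy} yields
\[
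Z(2\rho)\le\EE_a\exp\Big(\rho\sum_{i,j}w_{i,j}w'_{i,j}\Big)=\EE_a\exp\big(nd\,\langle f,F*f\rangle\big)\le(n+1)^{K^2},
\]
provided $Cd\le\ln q$. The latter holds if $c_0$ is small and $K_0$ is large.

{\it Conclusion.} Since $K^2\le n^{1-2\nu}$, the right-hand side of \eqref{eq:split} tends to one as $K_0\to\infty$. Hence we may assume that the total variation distance between $\PP_a$ and $\PP_0$ is at most $\delta/4$ for every $a$.

Let $X_a$ be column $a$ of $X$. One has $\EE\|X\|_{op}^2\le n+\EE\|X^TX-nI_N\|_F\le n+N\sqrt n$. Thus, for any $\hat g=\hat g(X,A)\in\{\pm1\}^n$,
\[
\frac1N\sum_{a=1}^N\EE_0\frac{|\langle\hat g,X_a\rangle|}{n}\le\Big(\frac{\EE\|X\|_{op}^2}{Nn}\Big)^{1/2}\le\Big(\frac1N+\frac1{\sqrt n}\Big)^{1/2}\le\delta .
\]
Under $\PP_a$ one has $g=X_a$, so the Bayes risk is at least $1/2-\delta/2-\delta/4$. By Lemma~\ref{lem:member}, the maximal risk over $\calN(K,\rho,\kappa)$ is at least the Bayes risk minus $1/n$. \qed

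\subsection{Proof of Theorem~\ref{th:comp}.}

Let $D=n^{\nu/9}$. Fix $X$ and two indices $a,a'$. Until the last step, all expectations are conditional on $X$.

{\it Comparison of $\PP_a$ and $\PP_{a'}$.} This step follows \citet{RSWY}. For functions on graphs, define the commutative and associative product
\[
(F\star F')(\beta)=\sum_{\beta'\subseteq\beta}F(\beta')F'(\beta\setminus\beta').
\]
Its unit is the indicator $I_\emptyset$ of the empty graph. Since $M_{a'}(\emptyset)=1$, the equation $M_a=\varrho\star M_{a'}$ has the unique solution
\begin{equation}\label{eq:rho}
\varrho=I_\emptyset+(M_a-M_{a'})\star\sum_{k\ge0}(I_\emptyset-M_{a'})^{\star k}.
\end{equation}
By uniqueness, $\varrho$ inherits from $M_a$ and $M_{a'}$ their multiplicativity over connected components.

Put $Y_{i,j}=A_{i,j}/p_{i,j}-1=w_{i,j}+\xi_{i,j}$. Given $z$, the variables $\xi_{i,j}$, $i<j$, are independent and centered. Since $p_{i,j}/2\le P_{i,j}\le3/4$, their variances $P_{i,j}(1-P_{i,j})/p_{i,j}^2$ are at least $1/(4\rho)$. A polynomial of degree at most $D$ in the binary variables $A_{i,j}$ can be written as
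\[
f=\sum_{e(\beta')\le D}f_{\beta'}Y^{\beta'}=\sum_{e(\beta)\le D}\xi^\beta\sum_{\beta'\supseteq\beta}f_{\beta'}\,w^{\beta'\setminus\beta}.
\]
Let $\tilde f_\beta=\sum_{\beta'\supseteq\beta}f_{\beta'}M_{a'}(\beta'\setminus\beta)$. The products $\xi^\beta$ are orthogonal given $z$, so Jensen's inequality gives
\[
\EE_{a'}f^2\ge\sum_\beta(4\rho)^{-e(\beta)}\tilde f_\beta^2 .
\]
Moreover, $\EE_{a'}f=\tilde f_\emptyset$ and $\EE_af=\sum_\beta\varrho(\beta)\tilde f_\beta$. By the Cauchy--Schwarz inequality and multiplicativity,
\begin{equation}\label{eq:compare}
|\EE_af-\EE_{a'}f|^2\le\big(\exp(\Sigma)-1\big)\,\EE_{a'}f^2,\qquad
\Sigma=\sum_{\beta\ \text{connected},\ 1\le e(\beta)\le D}(4\rho)^{e(\beta)}\varrho(\beta)^2 .
\end{equation}

{\it Upper bound for $\Sigma$.} Let $\beta$ be connected, with $1\le e\le D$. By \eqref{eq:rho}, $\varrho(\beta)$ is the sum of the terms
\[
(-1)^k\,(M_a-M_{a'})(\beta_0)\,M_{a'}(\beta_1)\cdots M_{a'}(\beta_k)
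\]
over all $k\ge0$ and all ordered partitions of the edges of $\beta$ into nonempty graphs $\beta_0,\ldots,\beta_k$. By Lemma~\ref{lem:moment}(i), in a nonzero term no $\beta_j$ has a bridge, and then neither does $\beta$. The cycle spaces of edge-disjoint subgraphs are linearly independent. Hence $\sum_j\mu(\beta_j)\le\mu$ and $k+1\le\mu$.

There are at most $D^{4\omega}$ nonzero terms. Indeed, the two edges at a vertex of degree two must lie in the same part. If $\omega=0$, then $\beta$ is a cycle and there is at most one such term. If $\omega\ge1$, the identity $\sum_i(\deg(i)-2)=2\omega$ shows that at most $2\omega$ vertices have degree three or more. Suppressing the other vertices leaves at most $3\omega$ edges, so the number of terms is at most $\mu\cdot\mu^{3\omega}\le D^{4\omega}$.

By Lemma~\ref{lem:moment}(ii), every term has modulus at most $C^eq^{\omega+1-e/2}$. If $\omega<1/\nu$, then the same identity and \eqref{eq:Nm} show that all degrees are less than $m$. In this case, Lemma~\ref{lem:moment}(iii) applied to $\beta_0$ improves the bound to $C^eq^{\omega-e/2}$. Together with Lemma~\ref{lem:count}, this gives
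\[
\Sigma\le\sum_{e\ge3}\Big(\frac{Cd}{q}\Big)^e\bigg[\sum_{\omega\ge0}\Big(\frac{D^9q^2}{n}\Big)^\omega+q^2\sum_{\omega\ge1/\nu}\Big(\frac{D^9q^2}{n}\Big)^\omega\bigg].
\]
Since $D^9q^2/n\le n^{-\nu}\le1/2$ and $q^2\le n$, the expression in square brackets is at most 4. Therefore, for small $c_0$, one has $\Sigma\le C(d/K)^3$ and $\exp(\Sigma)-1\le\delta^2/4$.

{\it Averaging over $a$.} Let $F_a=\EE_a[f\,|\,X]$ and $\bar F=N^{-1}\sum_aF_a$. As $a$ is independent of $X$, one has $\bar F=\EE[f\,|\,X]$, and \eqref{eq:compare} gives $|F_a-\bar F|^2\le(\delta^2/4)\,\EE[f^2\,|\,X]$. The variable $N^{-1}\sum_ax_{1,a}x_{2,a}$ has second moment $1/N$. Hence
\[
\big|\EE[f\,g_1g_2]\big|=\Big|\EE\Big[\frac1N\sum_{a=1}^Nx_{1,a}x_{2,a}F_a\Big]\Big|
\le\Big(\frac1{\sqrt N}+\frac\delta2\Big)(\EE f^2)^{1/2}\le\delta\,(\EE f^2)^{1/2}.
\]
It follows that $\EE(f-g_1g_2)^2\ge1-\delta^2\ge1-\delta$. The vector $g=X_a$ is uniform, and Lemma~\ref{lem:member} gives the remaining assertion. \qed

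\subsection{Proof of Theorem~\ref{th:upper}.}

We use Theorem~2.1 of \citet{LLV}. For a graph with independent edges and $d_*=n\max_{i,j}\EE A_{i,j}$, it gives the following with probability at least $1-1/n$. If the edges at any set of at most $10n/d_*$ nodes are deleted, and the resulting matrix $A'$ has maximal degree $d'$, then $\|A'-\EE A\|_{op}\le C(\sqrt{d_*}+\sqrt{d'})$ for an absolute constant $C$.

In our case $d_*\le d$. By Chernoff's inequality, each degree exceeds $2d$ with probability at most $\exp(-d/3)$. Markov's inequality and $\|\EE A-P\|_{op}\le1$ then show that, for $d\ge1$,
\begin{equation}\label{eq:LLV}
\PP\big\{\|A'-P\|_{op}\le C\sqrt d\big\}\ge1-1/n-d\exp(-d/3).
\end{equation}
Since $n\ge d$, this probability is arbitrarily close to one when $d$ is large.

{\it Part (a).} Let $\bar h^{(k,l)}=h^{(k,l)}/\|h^{(k,l)}\|_2$, and let $\psi\in\RR^n$ be equal to $\sqrt{n_k}\,(\bar h^{(k,1)}-\bar h^{(k,-1)})$ on community $k$. The restriction of column $j$ of $P$ to community $k$ is a positive multiple of $\bar h^{(k,g_j)}$, of norm at least $\kappa\rho\sqrt{n_k}$. By A2 and $\|P\|_F\le d$, the vector $y=P\psi/d$ satisfies
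\[
g_jy_j\ge\kappa^2\quad\text{for all }j,\qquad\|y\|_n\le\|\psi\|_n\le2 .
\]
The $(k_0+1)$-th singular value of $P$ is at most $d/\sqrt{k_0}$. Let $\Pi_U$ be the projection onto $U$. On the event in \eqref{eq:LLV}, for $d\ge k_0$, Weyl's inequality gives
\[
\|(I_n-\Pi_U)P\|_{op}\le d/\sqrt{k_0}+2\|A'-P\|_{op}\le Cd/\sqrt{k_0}.
\]
Hence some point $y'$ of the net has $\|y'-y\|_n\le C/\sqrt{k_0}$. Its sign vector has error at most $C^2/(k_0\kappa^4)$, which is below $\delta$ for large $k_0$. The length of the list depends only on $k_0$.

By part (a) and Lemma~\ref{lem:select}, it remains to find, for a given $\epsilon\in(0,1)$, a matrix $\hat P\in[\kappa\rho,\rho]^{n\times n}$ with $\|\hat P-P\|_F\le\epsilon d$, with probability that tends to one as $C_0\to\infty$.

{\it Part (b).} By A0 and the scaling, the entries of $B/\rho$ and $H$ lie in $[\kappa,1/\kappa]$. For each choice of $z$ and $c$, split the range of these at most $K^2+2n$ parameters into small cubes. From each cube take one member of the class, if there is one. This gives a set $\mathcal F$ that approximates every matrix of the class entrywise within $\epsilon\rho/2$. Since $2\le K\le\sqrt n$, one has $\ln|\mathcal F|\le C(\kappa,\epsilon)\,n\ln K$.

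Let $\hat P$ minimize $\sum_{i<j}(A_{i,j}-F_{i,j})^2$ over $F\in\mathcal F$, and let $F^\circ\in\mathcal F$ approximate $P$. Then
\[
\sum_{i<j}(\hat P_{i,j}-P_{i,j})^2\le\frac{\epsilon^2d^2}{8}+2\max_{F\in\mathcal F}\sum_{i<j}(A_{i,j}-P_{i,j})(F_{i,j}-F^\circ_{i,j}).
\]
For a fixed $F$, the last sum has terms bounded by $\rho$ and variance at most $\rho d^2$. By Bernstein's inequality, it exceeds $\epsilon^2d^2/8$ with probability at most $\exp(-\epsilon^4nd/C)$. For $d\ge C_0\ln K$ and large $C_0$, the union bound shows that $\|\hat P-P\|_F^2\le\frac34\epsilon^2d^2+n\rho^2\le\epsilon^2d^2$ with the required probability.

{\it Part (c).} The columns of $P$ lie in the span of the vectors $h^{(k,l)}$, padded with zeros, so $P$ has rank at most $2K$. Let $\hat P$ be the best rank $2K$ approximation of $A'$, with the entries truncated to $[\kappa\rho,\rho]$. On the event in \eqref{eq:LLV},
\[
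\|\hat P-P\|_F^2\le4K\,\big(2\|A'-P\|_{op}\big)^2\le CKd\le\epsilon^2d^2,
\]
provided $d\ge C_0K$ and $C_0$ is large. All steps take polynomial time. \qed

\subsection{Proof of Lemma~\ref{lem:member}.}
\label{sec:prooflem}

Fix $a$ and put $\epsilon=(12K\ln n/n)^{1/2}$. By Chernoff's inequality, with probability at least $1-4K/n^2\ge1-1/n$, each of the $2K$ values of $(z_i,\sigma_i)$ is taken by between $(1-\epsilon)n/(2K)$ and $(1+\epsilon)n/(2K)$ nodes. We work on this event. Note that $\sqrt K\epsilon\le n^{-\nu}\sqrt{12\ln n}$ is arbitrarily small for large $K_0$.

The bounds on the community sizes and Assumption A0 are immediate. By \eqref{eq:H}, the vector $h^{(k,-c(k))}$ is constant, while $h^{(k,c(k))}$ takes two values with ratio 9, each on nearly half of the community. This gives A2.

{\it Assumption A3.} Let $(u_0,s_0)=z_iz_{i'}\ne1$. Consider only the nodes $j$ with $x_j=x_i$, that is, with $\sigma_j=\sigma_i$ and $(u,s)=z_iz_j\in\Gamma_0$. For these nodes,
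\[
R_j^{(i,i')}=\frac{p(x_i,x_i)}{p(x_{i'},x_i)}\,\big[Q(u,s)+O(\gamma)\big],\qquad
Q(u,s)=\frac{4+\phi(u)\,\ell(s)}{4+\phi(uu_0)\,\ell(ss_0)} .
\]
The first factor does not depend on $j$ and is at least $9^{-N}$. The constant in $O(\gamma)$ is absolute.

The mean of $\phi$ is $\pm q^{-1/2}$. For $u_0\ne1$, the mean of $\phi(u)\phi(uu_0)$ is zero, because all squared Fourier coefficients of $\phi$ are equal. Since $q\ge16$, each of the four values of $(\phi(u),\phi(uu_0))$ then occurs for at least $q/8$ elements $u$. For $u_0=1$, the same is true of the values $(1,1)$ and $(-1,-1)$.

We claim that $Q$ takes three distinct values, each on at least $q/8$ elements of $\Gamma_0$. If $s_0=1$, then $u_0\ne1$, and $s=1$ gives the values $3/5$, $1$ and $5/3$. Otherwise, let $S\ne\emptyset$ be the set of positions at which $s_0$ equals $-1$, and put $\ell_0=\ell(s_0)=1-2|S|/(Nm)$. Taking $s=1$ and $\phi(u)=\phi(uu_0)=\pm1$ gives two values,
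\[
\frac{3}{4-\ell_0}<1<\frac{5}{4+\ell_0}.
\]
For the third, take $\phi(u)=\phi(uu_0)=1$ and let $s$ have exactly two entries $-1$, both in the same row. Put $\theta=4/(Nm)$. If some row has two positions outside $S$, use them. This gives the value $(5-\theta)/(4+\ell_0-\theta)>5/(4+\ell_0)$. If not, then $|S|\ge N(m-1)\ge4$, and two positions inside $S$ give the value $(5-\theta)/(4+\ell_0+\theta)$, which lies in $[1,5/(4+\ell_0))$. This proves the claim.

The values of $Q$ belong to a finite set that depends only on $N$ and $m$. Choose $\gamma$ small compared with the smallest gap in this set. We obtain three sets of at least $(q/8)\cdot n/(4K)\ge n/C$ nodes each, such that the entries of $R^{(i,i')}$ on different sets differ by at least $1/C$. Given any two numbers, on one of the three sets all entries of $R^{(i,i')}$ are at distance at least $1/(2C)$ from both. This proves A3.

{\it Assumption A1.} Let $\bar\sigma_y$ be the mean of $\sigma_i$ over community $y$, so that $|\bar\sigma_y|\le2\epsilon$. The mean of \eqref{eq:H} over this community is $3/4$ if $l=-c(y)$, and is $5/4+c(y)\bar\sigma_y$ if $l=c(y)$. If all $\bar\sigma_y$ were zero, the matrix of block averages would be
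\[
B^0_{y,y'}=\rho\,\Psi\big(\pi(y),\pi(y')\big)\,\big(1+w(yy')\big),\qquad y,y'\in\Gamma_a .
\]
Here the matrix $\Psi$ of order $2^{N-1}$ is a positive multiple of the Kronecker product of $\left(\begin{smallmatrix}25&9\\9&25\end{smallmatrix}\right)$ and $N/2-1$ matrices of order four. Up to positive scalings of rows and columns and a permutation of columns, each of the latter is the Kronecker square of $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Thus $\Psi$ is nonsingular, has positive entries, and depends only on $N$ up to the ordering of its indices.

Let $\bar B$ be obtained from $B^0$ by setting the entries with $c(y)\ne c(y')$ to zero. With $\Delta=\diag\big(4c(y)\bar\sigma_y/5\big)$, the actual matrix of block averages is
\begin{equation}\label{eq:Bpert}
B=B^0+\Delta\bar B+\bar B\Delta+\Delta\bar B\Delta .
\end{equation}

For each character $\tau$ of $\Gamma_0$, choose an extension $t$ to $\Gamma$. Take $t=1$ for $\tau=1$, and take the extension with $\widehat W(t)\ne0$ whenever there is one. The spaces $E_\tau$ of functions $y\mapsto t(y)f(\pi(y))$ form an orthogonal decomposition of $\RR^{\Gamma_a}$. For any function $F$ on $\Gamma$ and any $y'$,
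\[
\sum_{y''\in y'\Gamma_0}F(yy'')\,t(y'')=|\Gamma_0|\,t(y)\sum_{\chi\in\Lambda}\widehat F(t\chi)\,\chi(yy').
\]
Applying this to $F=1$, $W$ and $V$ shows that $B^0/\rho$ preserves $E_\tau$ and acts on $f$ as the matrix
\[
|\Gamma_0|\,\Psi\quad\text{if }\tau=1,\qquad\qquad
|\Gamma_0|\,\widehat W(t)\,\Psi+\gamma v_\tau\,\diag(\Psi)\quad\text{if }\tau\ne1 .
\]
The number $|\Gamma_0|\,|\widehat W(t)|$ is either zero or of exact order $\sqrt K$. So, for large $K$, the singular values of $B^0/\rho$ lie in $[K/C,CK]$ on $E_1$ and in $[1/C,C\sqrt K]$ on $E_1^\perp$. The matrix $\bar B$ has the same form with some entries of $\Psi$ set to zero. Hence it preserves the same spaces and obeys the same upper bounds.

Let $J$ act as multiplication by $K^{-1/2}$ on $E_1$ and as the identity on $E_1^\perp$. Then $\lambda_{\min}(JB^0J)\ge\rho/C$, $\|\bar BJ\|_{op}\le C\rho\sqrt K$ and $\|\bar B\|_{op}\le C\rho K$. By \eqref{eq:Bpert},
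\[
\|J(B-B^0)J\|_{op}\le C\rho\,\big(\sqrt K\epsilon+K\epsilon^2\big).
\]
Since $\|J\|_{op}\le1$, it follows that $\lambda_{\min}(B)\ge\lambda_{\min}(JBJ)\ge\rho/(2C)$ for large $K_0$. \qed

\subsection{Supplementary statements and their proofs}
\label{sec:suppl}

\begin{lemma}\label{lem:moment}
For every $X$, all $a,a'$ and every graph $\beta$, the following statements hold.
\begin{itemize}
\item[(i)] If $\beta$ has a bridge, then $M_a(\beta)=0$.
\item[(ii)] $|M_a(\beta)|\le C^e\,q^{\mu-e/2}$.
\item[(iii)] If all degrees in $\beta$ are less than $m$, then $|M_a(\beta)-M_{a'}(\beta)|\le C^e\,q^{\mu-e/2-1}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Since $w=W+V$, the moment $M_a(\beta)$ is a sum of $2^e$ terms, one for each choice of $F_{i,j}\in\{W,V\}$ on the edges. By Fourier expansion, such a term equals
\begin{equation}\label{eq:flow}
\sum_{(t_{i,j})}\ \prod_{\{i,j\}\in\beta}\widehat F_{i,j}(t_{i,j})\ \prod_i\EE_a\big[t_i(z_i)\,\big|\,X\big],
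\qquad t_i=\prod_{j:\,\{i,j\}\in\beta}t_{i,j},
\end{equation}
where the sum runs over all assignments of characters of $\Gamma$ to the edges. As $z_i$ is uniform on a coset of $\Gamma_0$, the expectation at node $i$ is $\pm1$ if $t_i\in\Lambda$, and is zero otherwise.

Thus, in a nonzero summand, the restrictions of the $t_{i,j}$ to $\Gamma_0$ have a trivial product at every vertex. The characters of $\Gamma_0$ form a vector space over the field with two elements. The condition says that each coordinate of the restricted assignment belongs to the cycle space of $\beta$. Hence there are $|\Gamma_0|^\mu$ admissible restricted assignments, each with $2^{Ne}$ extensions, and all of them are trivial on the bridges. Since $\widehat W$ and $\widehat V$ vanish on $\Lambda$, this proves (i).

If exactly $k$ edges carry $V$, then \eqref{eq:wprop} and $\mu\le e$ bound the modulus of \eqref{eq:flow} by
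\[
2^{Ne}\,|\Gamma_0|^\mu\,q^{-(e-k)/2-k}\le C^e\,q^{\mu-e/2-k/2}.
\]
This proves (ii) and takes care of the terms with $k\ge2$ in (iii).

Let $k=1$. Applying $T$ to all $z_i$ preserves their conditional law and does not change the factors $W$. So the term does not change when $V$ is replaced by $V\circ T^j$. Averaging over $j$ and using \eqref{eq:wprop} shows that it is zero.

Finally, let $k=0$ and let all degrees be less than $m$. On the support of the Fourier coefficients, each $t_i$ involves fewer than $m$ entries of $s$, so it belongs to $\Lambda$ only if $t_i=1$. The expectation at node $i$ therefore equals $I(t_i=1)$, and the term is the same for $a$ and $a'$. This proves (iii). \qed

\begin{lemma}\label{lem:count}
For $\omega\ge0$ and $e\le D$, the number of connected graphs with $e$ edges and $e-\omega$ vertices is at most $(4n)^e(D/n)^\omega$.
\end{lemma}

\noindent{\bf Proof.}
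Let $v=e-\omega\le e$. The number in question is at most
\[
\frac{n^v}{v!}\cdot\frac{(v^2/2)^e}{e!}\le\exp(v+e)\Big(\frac nv\Big)^v\Big(\frac v2\Big)^e\le4^en^vv^\omega ,
\]
and $v\le D$. \qed

\begin{lemma}\label{lem:select}
For any $\kappa,\delta\in(0,1)$ there exist $\alpha,\eta,\epsilon>0$ with the following property. Let $(P,g)\in\calN(K,\rho,\kappa)$. If the list contains a vector with error at most $\epsilon$ and $\|\hat P-P\|_F\le\epsilon d$, then Algorithm~\ref{alg:select} returns a vector with error at most $\delta$.
\end{lemma}

\noindent{\bf Proof.}
Distances in $\RR^n$ are measured in the norm $\|\cdot\|_n$. Call a pair $\{i,i'\}$, $i<i'$, {\it informative} if $z_i=z_{i'}$ and $R^{(i,i')}$ is at distance at least $2\alpha$ from $\spn(1_n)$. We first show that, for a small $\alpha=\alpha(\kappa)$, there are at least $\alpha n$ disjoint informative pairs.

In community $k$, take a maximal family of disjoint pairs whose values of $\ln(H_{i,1}/H_{i,-1})$ differ by at least $\alpha_1<1/2$. Suppose that it has fewer than $\alpha_1n_k$ pairs. On the remaining nodes these logarithms differ by less than $\alpha_1$, and all entries of $H$ lie in $[\kappa,1/\kappa]$. Hence, for some $\lambda\in[\kappa^2,\kappa^{-2}]$,
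\[
\|h^{(k,1)}-\lambda h^{(k,-1)}\|_2^2\le C(\kappa)\,\alpha_1n_k\le C(\kappa)\,\alpha_1\|h^{(k,1)}\|_2^2 .
\]
For a small $\alpha_1=\alpha_1(\kappa)$, this contradicts A2. So the families contain at least $\alpha_1n$ pairs in total. For each of these pairs, the two values of $R^{(i,i')}$ differ by at least $\kappa\alpha_1$, and each value is taken at least $\kappa n$ times. Thus the pairs are informative when $\alpha\le\alpha_1$ is small enough.

Now choose $\eta$, and then $\epsilon$, so that
\[
2\eta<\kappa,\qquad(4\eta/\alpha)^2<\min(\delta,\kappa),\qquad2\kappa^{-2}\sqrt\epsilon\le\eta/2,\qquad\epsilon<\alpha/3 .
\]
In particular, $\eta<\alpha$. Call a node {\it bad} if its rows in $\hat P$ and $P$ are at distance more than $\rho\sqrt\epsilon$. There are at most $\epsilon n$ bad nodes. For a pair without bad nodes,
\begin{equation}\label{eq:Rhat}
\|\hat R^{(i,i')}-R^{(i,i')}\|_n\le2\kappa^{-2}\sqrt\epsilon\le\eta/2 .
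\end{equation}

Let $g'$ be a candidate with error at most $\epsilon$. For an informative pair, $R^{(i,i')}$ is within $\sqrt\epsilon/\kappa\le\eta/2$ of $\spn(1_n,g')$. By \eqref{eq:Rhat}, every informative pair without bad nodes supports $g'$. So $g'$ has at least $(\alpha-\epsilon)n>2\epsilon n$ disjoint supporting pairs, and any maximal family has more than $\epsilon n$ pairs. The family of the selected vector $\hat g$ is at least as large. Therefore $\hat g$ is supported by a pair $\{i,i'\}$ without bad nodes.

For this pair, $R^{(i,i')}$ is within $2\eta<\kappa$ of $\spn(1_n,\hat g)$. By A3, $z_i=z_{i'}$, so that $R^{(i,i')}=\lambda_01_n+\lambda_1g$. Here $|\lambda_1|\ge\alpha/2$, because $R^{(i,i')}$ is at distance at least $\alpha-\eta/2$ from $\spn(1_n)$. Hence $g$ is within $4\eta/\alpha$ of $\spn(1_n,\hat g)$. Taking signs, we see that $g$ differs from one of the vectors $\pm\hat g$, $\pm1_n$ on at most $(4\eta/\alpha)^2n$ nodes. Assumption A0 excludes $\pm1_n$, and so $\Err(\hat g,g)\le\delta$. \qed

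\begin{thebibliography}{99}

\bibitem[Arora et al.(2015)]{ABS}
Arora S, Barak B, Steurer D (2015) Subexponential algorithms for unique games and related problems. Journal of the ACM 62(5)

\bibitem[Banks et al.(2016)]{BMNN}
Banks J, Moore C, Neeman J, Netrapalli P (2016) Information-theoretic thresholds for community detection in sparse networks. In: Conference on Learning Theory

\bibitem[Bhadra et al.(2025)]{BTS}
Bhadra S, Tang M, Sengupta S (2025) A unified framework for community detection and model selection in blockmodels. arXiv:2505.22459

\bibitem[Chin et al.(2025)]{CMSW}
Chin B, Mossel E, Sohn Y, Wein AS (2025) Stochastic block models with many communities and the Kesten--Stigum bound. arXiv:2503.03047

\bibitem[Dreveton et al.(2023)]{DKGT}
Dreveton M, Kuroda D, Grossglauser M, Thiran P (2023) When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833

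\bibitem[Dreveton et al.(2025)]{DLGT}
Dreveton M, Liu S, Grossglauser M, Thiran P (2025) Optimal graph clustering without edge density signals. arXiv:2510.21669

\bibitem[Hopkins and Steurer(2017)]{HS}
Hopkins SB, Steurer D (2017) Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264

\bibitem[Karrer and Newman(2011)]{KN}
Karrer B, Newman MEJ (2011) Stochastic blockmodels and community structure in networks. Physical Review E 83:016107

\bibitem[Klopp et al.(2017)]{KTV}
Klopp O, Tsybakov AB, Verzelen N (2017) Oracle inequalities for network models and sparse graphon estimation. Annals of Statistics 45(1)

\bibitem[Le et al.(2017)]{LLV}
Le CM, Levina E, Vershynin R (2017) Concentration and regularization of random graphs. Random Structures and Algorithms 51(3). arXiv:1506.00669

\bibitem[Li et al.(2022)]{Li}
Li T, Lei L, Bhattacharyya S, Van den Berge K, Sarkar P, Bickel PJ, Levina E (2022) Hierarchical community detection by recursive partitioning. Journal of the American Statistical Association 117. arXiv:1810.01509

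\bibitem[Luo and Gao(2023)]{LG}
Luo Y, Gao C (2023) Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728

\bibitem[Noroozi and Pensky(2020)]{NP}
Noroozi M, Pensky M (2020) The hierarchy of block models. arXiv:2002.02610

\bibitem[Noroozi et al.(2019)]{NRP}
Noroozi M, Rimal R, Pensky M (2019) Estimation and clustering in popularity adjusted stochastic block model. arXiv:1902.00431

\bibitem[Peel and Schaub(2020)]{PS}
Peel L, Schaub MT (2020) Detectability of hierarchical communities in networks. arXiv:2009.07525

\bibitem[Rothaus(1976)]{Rot}
Rothaus OS (1976) On ``bent'' functions. Journal of Combinatorial Theory, Series A 20(3)

\bibitem[Rush et al.(2022)]{RSWY}
Rush C, Skerman F, Wein AS, Yang D (2022) Is it easier to count communities than find them? arXiv:2212.10872

\bibitem[Schramm and Wein(2022)]{SW}
Schramm T, Wein AS (2022) Computational barriers to estimation from low-degree polynomials. Annals of Statistics 50(3)

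\bibitem[Sengupta and Chen(2018)]{SC}
Sengupta S, Chen Y (2018) A block model for node popularity in networks with community structure. Journal of the Royal Statistical Society, Series B 80(2):365--386

\end{thebibliography}

\end{document}
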